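# Solving Too Often: Sharp Disturbance Margins for Event-Triggered Model Predictive Control with a Shrinking Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered model predictive control is usually understood to give up robustness in exchange for computation. For the shrinking-horizon scheme of Hashimoto, Adachi and Dimarogonas, we show that the opposite holds. We study the largest disturbance under which the scheme stays feasible and reaches a target of small radius $\varepsilon$, in the worst case over feasible initial states and bounded initial horizons. Consider a controllable linear or smooth feedback linearizable plant with controllability index $r\ge2$, and let the terminal set be a fixed fraction of the target. If the optimal control problem is solved with period $\Delta$, this margin has exact order $\min\{\varepsilon+\Delta^{r-1},\varepsilon^{1-1/r}\}$, whatever the cost function. Frequent solving therefore loses an unbounded factor, and so does a tight triggering threshold. The original intermittent sampling algorithm, certified for order $\varepsilon$, in fact tolerates order $\varepsilon^{1-1/r}$, and no causal controller improves this order. Under a small-time controllability assumption, the upper bounds extend to general smooth plants with Lie bracket depth $r\ge2$, and a waypoint variant attains the optimal order. These margins concern reaching the target. Staying in it is impossible beyond order $\varepsilon$.

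## 1 Introduction

Event-triggered control updates the input only when a monitored condition requires it [2]. This is attractive in Model Predictive Control (MPC), where every update means solving an Optimal Control Problem (OCP). For nonlinear continuous-time plants with additive disturbances, feasibility conditions are available for event-triggered [1, 3], self-triggered [4] and periodic [5] schemes. They rely on a local controller to absorb the prediction error, and the disturbances they admit are at most proportional to the radius of the terminal region.

The scheme of Hashimoto, Adachi and Dimarogonas [1] measures progress by time. Like the variable-horizon controller of [6], it aims at a terminal set inside the target. After an interval of length $\Delta_k$, it requires the predicted time to that set to have dropped by $\alpha\Delta_k$. The state is sampled intermittently to save sensing. The authors observe that their admissible disturbance is small and leave its relaxation open.

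In this paper, we ask whether this OCP can be solved *too often*. It can. Each update releases $(1-\alpha)\Delta_k$ units of spare time. In the least controllable direction, this repairs an error of order $\varepsilon\Delta_k+\Delta_k^r$, while a disturbance of size $\bar w$ creates an error of order $\bar w\Delta_k$. Spare time is thus worth much more in one piece than in many.

For the plants and terminal sets described in the abstract, we determine the following margins up to constant factors (Theorems 3 and 4).

| Controller | Margin for reaching the target |
|---|---|
| OCP solved with period $\Delta$ | $\min\{\varepsilon+\Delta^{r-1},\ \varepsilon^{1-1/r}\}$ |
| OCP solved when the prediction error reaches $\rho\le\varepsilon$ | $\varepsilon+\rho^{1-1/r}$ |
| Intermittent sampling algorithm of [1], unchanged | $\varepsilon^{1-1/r}$ |
| Best causal controller | $\varepsilon^{1-1/r}$ |

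Two further results go beyond the scheme of [1]. The upper bound $\varepsilon+\Delta^{r-1}$ also holds for every time-invariant sampled-data law that is continuous in the state and keeps a compact convex set invariant (Theorem 5). For general smooth plants satisfying Assumptions 1 and 2 below, a moving terminal constraint attains the order $\varepsilon^{1-1/r}$ (Theorem 6), although a fixed terminal set may not.

The usual expectation that faster updates help is correct for maximal robust invariant sets, which shrink as the input is held longer [7]. Known results in the other direction have different causes. Nominal MPC can have zero robustness when its value function is discontinuous [8]. Discontinuous feedback may need a minimum sampling period because of measurement errors [9]. Longer control horizons can improve nominal performance estimates [10]. Here the state is measured exactly, and the loss occurs already for linear plants.

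Our exponent $1-1/r$ has a classical precedent for $r=2$. In Isaacs' homicidal chauffeur and isotropic rocket games, the critical capture radius is quadratic in the speed of a slow evader [11]. We are not aware of earlier matching bounds on the margin of an MPC scheme as a function of its update interval.

Section 2 sets up the problem, and Section 3 gives sufficient and necessary conditions for feasibility. Section 4 derives the table above, and Section 5 treats other controllers. Examples and conclusions follow in Sections 6 and 7.

**Notations.** $\|\cdot\|$ is the Euclidean norm and $\mathcal B(y,a)$ is the closed ball with center $y$ and radius $a$. For a vector field $X$ and a function $g$, we write $Xg=\nabla g^{\mathsf T}X$. Positive constants are denoted by $c,C,\delta$, possibly with indices. They may depend on the plant, the local controller and the parameters $\alpha,\theta,\gamma,\bar T$ below, but never on $\varepsilon,\varepsilon_f,\Delta,\rho,\bar w$. We write $a\asymp b$ if $cb\le a\le Cb$. *All results are stated for $\varepsilon$ smaller than such a constant.*

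## 2 Problem formulation

### 2.1 Dynamics and optimal control problem

The plant is
$$\dot x=f(x,u)+w,\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m,\quad \|w\|\le\bar w, \tag{1}$$
with measurable inputs and disturbances. The word *steer* always refers to the nominal model, in which $w=0$.

**Assumption 1.** (i) $\mathcal U$ is compact and convex, with $0$ in its interior. (ii) $f$ is $C^\infty$, $f(0,0)=0$, and $f$ is Lipschitz in $x$ with a constant $L>0$, uniformly in $u\in\mathcal U$. (iii) The linearization $(A,B)$ at the origin is stabilizable.

By [1, Lemma 1], there is a linear local controller with a quadratic Lyapunov function. We choose linear coordinates in which this function is $\|x\|^2$. Then, for some $K$ and some $\lambda,\varepsilon_0>0$,
$$Kx\in\mathcal U,\qquad x^{\mathsf T}f(x,Kx)\le-\lambda\|x\|^2\qquad\text{for }\|x\|\le\varepsilon_0. \tag{2}$$
We also fix $M$ with $\|f(x,u)\|+1\le M$ on $\mathcal B(0,1)\times\mathcal U$.

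Fix $\alpha,\theta\in(0,1)$ and $\bar T>0$. The target and the terminal set are
$$\Phi=\mathcal B(0,\varepsilon),\qquad \Phi_f=\mathcal B(0,\varepsilon_f),\qquad 0\le\varepsilon_f\le\theta\varepsilon .$$
Let $\mathcal X(T)$ be the set of states that can be steered to $\Phi_f$ in time $T$. By (2), these sets increase with $T$.

**Problem 1 (OCP).** At time $t_k$, minimize a given cost over the inputs that steer $x(t_k)$ to $\Phi_f$ in time $T_k$.

We call any feasible input a *plan*. Our results hold for every way of selecting plans, so the cost is arbitrary. Let $\hat x^*$ be the nominal trajectory of the selected plan, and let $t_k+T_k^*$ be the first time it enters $\Phi_f$.

A *run* starts at $t_0=0$ with $T_0\le\bar T$ and $x_0\in\mathcal X(T_0)\setminus\Phi$. Each plan is applied for a time $\Delta_k\in(0,T_k^*]$, chosen by a triggering rule. The next problem is given by the *horizon rule* of [1]:
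$$t_{k+1}=t_k+\Delta_k,\qquad T_{k+1}=T_k^*-\alpha\Delta_k. \tag{3}$$
The run stops if $x(t_k)\in\Phi$ or if Problem 1 is infeasible. Until then, summing (3) as in [1] gives
$$0<T_k^*\le T_0^*-\alpha t_k,\qquad t_{k+1}\le T_0^*+(1-\alpha)t_k\le T_0^*/\alpha . \tag{4}$$

**Definition 1 (Margin).** A run *succeeds* if the state enters $\Phi$ after finitely many updates, all of them feasible. The *margin* $W$ of a triggering rule is the supremum of those $\bar w$ for which every run succeeds.

Reaching $\Phi$ is the control objective of [1, Definition 1]. The feasibility guarantee in [1] requires
$$\bar w\le\lambda(1-\alpha)e^{-LT_0^*}\varepsilon_f. \tag{5}$$

### 2.2 Two controllability exponents

Write $X_u=f(\cdot,u)$ for $u\in\mathcal U$. These fields count as Lie brackets of length one.

**Assumption 2.** (i) For some integer $r$, the brackets of length at most $r$ of the fields $X_u$ span $\mathbb R^n$ at the origin. We take $r$ minimal and call it the *depth*. (ii) There are $q\ge1$ and $c_0,s_0>0$ such that, for $0<s\le s_0$, every state in $\mathcal B(0,c_0s^q)$ can be steered to the origin in time $s$.

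Assumption 2 is additional to the hypotheses of [1], and a plant that is only stabilizable need not satisfy it. The next lemma, proved in Appendix A, gives sufficient conditions.

**Lemma 1.** *Let Assumption 1 hold and let $(A,B)$ be controllable. Let $\nu$ be the least integer with $\operatorname{rank}[B,\dots,A^{\nu-1}B]=n$. Then Assumption 2 holds with $r\le\nu$ and $q=2\nu-1$. If the plant is linear, or is control-affine and locally linearizable at the origin by static feedback, it holds with $r=q=\nu$.*

Both assumptions are in force from now on.

## 3 Feasibility analysis

We first estimate the error that a given amount of spare time can repair.

**Lemma 2.** *There is $c_1>0$ such that, for $0<s\le\bar T$,*
$$\mathcal B\big(0,\ \varepsilon_f+c_1s(\varepsilon_f+s^{q-1})\big)\subseteq\mathcal X(s).$$

*Proof.* It suffices to treat $s\le s_0$, since larger $s$ are then covered by decreasing $c_1$. By (2), $\mathcal X(s)$ contains the centered ball of radius $a_1=\varepsilon_f(1+\lambda s)$.

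Next, let $x=z+e$ with $\|z\|\le\varepsilon_fe^{-Ls}$ and $\|e\|\le c_0s^q$. By Gronwall's inequality, an input that steers $e$ to the origin in time $s$ steers $x$ into $\Phi_f$. So $\mathcal X(s)$ also contains all states of norm at most $a_2=\varepsilon_f(1-Ls)+c_0s^q$. With $\mu=\lambda/(2\lambda+2L)$,
$$\max\{a_1,a_2\}\ge(1-\mu)a_1+\mu a_2=\varepsilon_f+\tfrac12\lambda s\varepsilon_f+\mu c_0s^q. \qquad\square$$

**Theorem 1 (A dwell time is sufficient).** *There is $c>0$ with the following property. Suppose that $\min\{\Delta,T_k^*\}\le\Delta_k\le T_k^*$ for some $\Delta>0$ and all $k$, and that*
$$\bar w\le c\min\{\varepsilon_f+\Delta^{q-1},\ \varepsilon^{1-1/q}\}. \tag{6}$$
*Then every run stays feasible until an update time $t_k\le T_0^*/\alpha$ at which $x(t_k)\in\Phi$.*

*Proof.* Put $E=e^{L\bar T}$ and $c=\min\{c_1(1-\alpha)^q,\ 1-\theta\}/E$. Suppose that Problem 1 is feasible at $t_k$ and $x(t_k)\notin\Phi$. Apply the rest of the plan to the nominal model, starting from $x(t_{k+1})$. Let $\bar x$ be the resulting state at time $t_k+T_k^*$. Gronwall's inequality gives
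$$\|\bar x\|\le\varepsilon_f+E\bar w\Delta_k .$$

First let $\Delta_k\ge\min\{\Delta,\varepsilon^{1/q}\}$. Then (6) implies $\bar w\le c(\varepsilon_f+\Delta_k^{q-1})$, and Lemma 2 gives $\bar x\in\mathcal X((1-\alpha)\Delta_k)$. Hence $x(t_{k+1})$ can be steered to $\Phi_f$ in time $(T_k^*-\Delta_k)+(1-\alpha)\Delta_k=T_{k+1}$. Problem 1 is therefore feasible at $t_{k+1}$.

Now let $\Delta_k<\min\{\Delta,\varepsilon^{1/q}\}$. Then $\Delta_k=T_k^*$, so $x(t_{k+1})=\bar x$ and
$$\|x(t_{k+1})\|\le\theta\varepsilon+Ec\,\varepsilon^{1-1/q}\varepsilon^{1/q}\le\varepsilon .$$

By (4), the first case occurs only finitely often, and the stated time bound holds. $\square$

For the converse, we need a coordinate that the input moves only slowly. A *path* is a solution of
$$\dot x=\sigma(t)f(x,u(t))+w(t),\qquad \sigma(t)\in\{-1,1\},\quad u(t)\in\mathcal U,\quad \|w(t)\|\le\bar w .$$
Thus a path may follow trajectories of (1) forward or backward in time.

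**Lemma 3.** *Let $r\ge2$. There are a smooth function $\phi$, a unit vector $p$ and constants $C_1,\delta_1$ such that the following holds for $\eta,s\le\delta_1$ and $0\le\bar w\le1$. At every point $y$ of a path that starts in $\mathcal B(0,\eta)$ and has duration at most $s$,*
$$|X_v\phi(y)|\le C_1(\eta+s^{r-1})+\tfrac14\bar w\quad\text{for all }v\in\mathcal U, \tag{7}$$
*and moreover $\nabla\phi(y)^{\mathsf T}p\ge\frac12$ and $|\phi(y)|\le2\|y\|$.*

*Proof.* We use the existence of privileged coordinates [13], [14, Section 2.1], in the following form. If finitely many smooth vector fields have depth $r$ at the origin, there is a smooth $\phi$ with $\phi(0)=0$ and $\|\nabla\phi(0)\|=1$ whose iterated derivatives of order less than $r$ along these fields vanish at $0$.

Apply this to finitely many $X_u$ whose $r$-jets at $0$ span the $r$-jets of the whole family. This subfamily has depth $r$. By multilinearity,
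$$X_{v_1}\cdots X_{v_j}\phi(0)=0\qquad(1\le j<r,\ \ v_1,\dots,v_j\in\mathcal U). \tag{8}$$
Put $p=\nabla\phi(0)$. For small $\delta_1$, the paths stay in a neighborhood of the origin where the last two claims hold.

Given a path $x$, let $\hat x$ be the path from $0$ with the same $\sigma,u$ and with $w=0$. Let $m_j$ be the supremum of $|X_{v_1}\cdots X_{v_j}\phi|$ along $\hat x$, over all $v_1,\dots,v_j\in\mathcal U$. Integrating along $\hat x$ and using (8) gives $m_j\le s\,m_{j+1}$ for $j<r$. Since $m_r\le C$, we get $m_1\le Cs^{r-1}$.

Finally, $\|x-\hat x\|\le e^{Ls}(\eta+\bar ws)$, and $X_v\phi$ is locally Lipschitz uniformly in $v$. Hence $|X_v\phi(y)|\le C(\eta+\bar ws+s^{r-1})$. This gives (7) once $C\delta_1\le1/4$. $\square$

We will use two consequences. Applying (7) with $\bar w=0$ to a reversed plan gives, for $s\le\delta_1$,
$$\phi(y)\le\max_{\Phi_f}\phi+C_1s(\varepsilon_f+s^{r-1})\qquad\text{for all }y\in\mathcal X(s). \tag{9}$$
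With $\varepsilon_f=0$, this shows that $q\ge r$. Also, whenever the state of (1) is at a point covered by Lemma 3 and the disturbance equals $\pm\bar wp$, every input gives
$$\pm\tfrac{d}{dt}\phi(x(t))\ge\tfrac14\bar w-C_1(\eta+s^{r-1}). \tag{10}$$

**Theorem 2 (A dwell time is necessary).** *Let $r\ge2$. There are constants $c,C,\delta$ such that the following hold for $0<\Delta\le\delta$.*

*(i) If $C(\varepsilon_f+\varepsilon^{r-1}+\Delta^{r-1})\le\bar w\le1$, there are $T_0\le\bar T$, $x_0\in\mathcal X(T_0)\setminus\Phi$ and a constant disturbance of norm $\bar w$ for which no run with all $\Delta_k\le\Delta$ succeeds.*

*(ii) Let the plant be linear. Fix any $T_0\in(0,\bar T]$, on which the constants may now depend. If $C(\varepsilon_f+\Delta^{r-1})\le\bar w\le1$, there are $x_0\in\mathcal X(T_0)$ with $\|x_0\|\ge c$ and a constant disturbance of norm $\bar w$ for which every run with $\Delta_0\le\Delta$ is infeasible at $t_1$, without having entered $\Phi$.*

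*Proof.* (i) Since the depth is finite, some $u_0\in\mathcal U$ has $b=\|f(0,u_0)\|>0$. Put
$$\kappa=\frac b{8M},\qquad s=\frac{2(\varepsilon+\Delta)}\kappa,\qquad \beta=\varepsilon_f+(2s)^{r-1}.$$
Let $z$ maximize $\phi$ on $\Phi_f$. Let $x_0$ be the state that the constant input $u_0$ steers to $z$ in time $s$. Take $T_0=s$ and $w\equiv\bar wp$.

For small $s$ we have $\|x_0-z\|\ge bs/2$. Hence, for $t\le2\kappa s$ and any input,
$$\|x(t)\|\ge bs/2-\varepsilon-2M\kappa s=4M(\varepsilon+\Delta)-\varepsilon>\varepsilon .$$
Since $\Delta\le\kappa s$, a successful run must have a feasible update at some $t_k\in[\kappa s,2\kappa s]$.

Go backward from $z$ to $x_0$, and then forward to $x(t_k)$. This is a path of duration at most $2s$ starting in $\Phi_f$. Apply (7) with zero disturbance on its first part, and (10) on its second part. This gives
$$\phi(x(t_k))\ge\phi(z)+\tfrac14\kappa s\bar w-2C_1\beta s .$$
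On the other hand, feasibility and $T_k\le s$ give $\phi(x(t_k))\le\phi(z)+C_1\beta s$ by (9). Hence $\bar w\le12C_1\beta/\kappa$, which is false when $C$ is large.

(ii) Here $r$ is the controllability index (Appendix A). Choose a unit vector $p$ with $p^{\mathsf T}A^jB=0$ for $0\le j\le r-2$. Then $\phi(x)=p^{\mathsf T}x$ satisfies (8), and hence (9).

Let $u^\circ$ minimize $\int_0^{T_0}p^{\mathsf T}e^{A(T_0-t)}Bu(t)\,dt$ over admissible inputs, and call the minimum $-H$. Controllability and $0\in\operatorname{int}\mathcal U$ give $H>0$. Let $x_0$ be the state that $u^\circ$ steers to $\varepsilon_fp$ in time $T_0$. Then $p^{\mathsf T}e^{AT_0}x_0=\varepsilon_f+H$. So $\|x_0\|\ge c$, and $\Phi$ is not entered by time $t_1\le\Delta$. Moreover, every nominal trajectory from $x_0$ has $p^{\mathsf T}\hat x(T_0)\ge\varepsilon_f$.

Choose a unit vector $v$ with $a=p^{\mathsf T}e^{AT_0}v>0$, and let $w\equiv\bar wv$. Suppose that Problem 1 is feasible at $t_1$. Since $T_1\le T_0$, some nominal trajectory starting from $x(t_1)$ at time $t_1$ lies in $\Phi_f$ at time $T_0+t_1$. Its state $y$ at time $T_0$ belongs to $\mathcal X(t_1)$. By superposition, for small $\Delta$,
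$$p^{\mathsf T}y\ge\varepsilon_f+\bar w\int_0^{t_1}p^{\mathsf T}e^{A(T_0-t)}v\,dt\ge\varepsilon_f+\tfrac12a\bar wt_1 .$$
Comparing with (9) yields $a\bar w\le2C_1(\varepsilon_f+\Delta^{r-1})$, which is false when $C$ is large. $\square$

**Remark 1.** Part (i) uses a short initial horizon and a state near $\Phi$. Part (ii) shows that for linear plants the failure occurs at every horizon and far from $\Phi$. There the disturbance can even be matched: $v$ can be taken in the range of $B$ unless $p^{\mathsf T}e^{AT_0}B=0$, which happens only for isolated $T_0$.

## 4 Event-triggered strategies

Before comparing triggering rules, we bound what any controller can achieve.

**Theorem 3 (Limit for all controllers).** *Let $r\ge2$. There is $C$ such that the following holds if $C\varepsilon^{1-1/r}\le\bar w\le1$ and $\|x_0\|>\varepsilon+M\varepsilon^{1/r}$. A piecewise constant disturbance of norm $\bar w$, chosen causally from the state, keeps the state outside $\Phi$ forever, whatever input is applied.*

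*Proof.* Put $s=\varepsilon^{1/r}$. On $[js,(j+1)s)$ let $w=\sigma_j\bar wp$, where $\sigma_j=1$ if $\phi(x(js))\ge0$ and $\sigma_j=-1$ otherwise.

Suppose that $x(t^*)\in\Phi$. The condition on $x_0$ gives $t^*>s$, so $t^*\in[(j+1)s,(j+2)s)$ for some $j\ge0$. The trajectory on $[js,t^*]$, read backward, is a path of duration at most $2s$ starting in $\Phi$. For large $C$, the right-hand side of (10) on this interval is
$$\tfrac14\bar w-C_1\big(\varepsilon+(2s)^{r-1}\big)\ge\tfrac18\bar w .$$
Thus $\sigma_j\phi$ rises from a nonnegative value to at least $\bar ws/8$ at time $(j+1)s$. Consequently $\sigma_{j+1}=\sigma_j$, and $\sigma_j\phi$ keeps rising until $t^*$. Hence $|\phi(x(t^*))|\ge C\varepsilon/8$. For $C>16$, this contradicts $|\phi|\le2\varepsilon$ on $\Phi$. $\square$

We now consider three ways of choosing $\Delta_k$.

(a) *Periodic rule.* Set $\Delta_k=\min\{\Delta,T_k^*\}$ for a given $\Delta>0$.

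(b) *Threshold rule.* Update when $\|x(t)-\hat x^*(t)\|$ reaches a given $\rho\in(0,\varepsilon]$, or at $t_k+T_k^*$ if that comes first.

(c) *Intermittent sampling* [1, Algorithm 1]. For $\varepsilon_f>0$ and a given $\gamma\in(0,1]$, compute
$$\Delta_k^{\min}=\frac1L\ln\Big(1+\frac{L(\varepsilon-\varepsilon_f)e^{L(T_0^*-T_k^*)}}{\lambda(1-\alpha)\varepsilon_f}\Big).$$
If $T_k^*<\Delta_k^{\min}$, set $\Delta_k=T_k^*$. Otherwise a test on sampled states selects $\Delta_k\le T_k^*$ among the positive multiples of $\gamma\Delta_k^{\min}$. The form of the test will not matter.

**Theorem 4 (Sharp margins).** *Let $q=r\ge2$ and $\varepsilon_f=\theta\varepsilon$. The margins of the three rules satisfy*
$$W_{\rm a}\asymp\min\{\varepsilon+\Delta^{r-1},\ \varepsilon^{1-1/r}\},\qquad W_{\rm b}\asymp\varepsilon+\rho^{1-1/r},\qquad W_{\rm c}\asymp\varepsilon^{1-1/r}.$$
*For arbitrary $q$ and $0<\varepsilon_f\le\theta\varepsilon$, one still has $W_{\rm c}\ge c\,\varepsilon^{1-1/q}$.*

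*Proof.* By Assumption 2(ii), $\mathcal X(\bar T)$ contains a fixed neighborhood of the origin. Theorem 3 therefore bounds all three margins by $C\varepsilon^{1-1/r}$.

(a) The lower bound is Theorem 1. The upper bound follows from Theorem 2(i) if $\Delta\le\varepsilon^{1/r}$, and from Theorem 3 otherwise.

(b) Let $\bar w=c'(\varepsilon+\rho^{1-1/r})$ with $c'$ small. The prediction error is at most $E\bar w(t-t_k)$, where $E=e^{L\bar T}$. So the dwell time condition of Theorem 1 holds with $\Delta=\rho/(E\bar w)$. If $\varepsilon\ge\rho^{1-1/r}$, then $\bar w\le2c'\varepsilon$. Otherwise $\Delta\ge\rho^{1/r}$, provided $2c'E\le1$, and then $\bar w\le2c'\Delta^{r-1}$. In both cases $\bar w\le2c'\varepsilon^{1-1/r}$, so (6) holds.

Conversely, let $\bar w=C'(\varepsilon+\rho^{1-1/r})$ with $C'\ge2$ large. Under a constant disturbance of this norm, the prediction error after a time $t\le1/(2L)$ is at least
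$$\bar wt-L\int_0^t\bar w\tau e^{L\tau}d\tau\ge\bar wt/2 .$$
Hence $\Delta_k\le2\rho/\bar w\le\rho^{1/r}$ for all $k$, and Theorem 2(i) applies with $\Delta=\rho^{1/r}$.

(c) Since $T_k^*\le T_0^*$ and $\varepsilon_f\le\theta\varepsilon$, we have
$$\Delta_k^{\min}\ge\frac1L\ln\Big(1+\frac{L(1-\theta)}{\lambda(1-\alpha)\theta}\Big).$$
So Theorem 1 applies with $\Delta$ independent of $\varepsilon$, and gives $W_{\rm c}\ge c\,\varepsilon^{1-1/q}$. $\square$

Rule (c) thus exceeds its certificate (5) by a factor of order $\varepsilon^{-1/r}$. Rules (a) and (b) lose this whole factor as $\Delta\to0$ or $\rho\to0$.

**Remark 2 (Reaching versus staying).** For $r\ge2$, no controller can keep the state in $\Phi$ if $\bar w>L\varepsilon$. Indeed, (8) gives $p^{\mathsf T}f(0,u)=0$, so the disturbance $\bar wp$ gives $p^{\mathsf T}\dot x\ge\bar w-L\varepsilon$ on $\Phi$. By (2), the local controller does keep it there if $\bar w\le\lambda\varepsilon$.

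The update rate matters for the objective of reaching and staying as well. For this objective, rule (c) followed by the local controller has a margin of the optimal order $\varepsilon$, however small $\varepsilon_f$ is. On a linear plant, Theorem 2(ii) limits rule (a) to order $\varepsilon_f+\Delta^{r-1}$.

## 5 Convergence analysis for other controllers

One might hope to avoid Theorem 2 by abandoning (3), for instance in favor of a fixed horizon. The same bound then returns for a different reason. The argument is a sampled-data version of the idea behind Brockett's necessary condition [12].

A *time-invariant law with period $\Delta$* on a set $\mathcal K$ assigns to each $x\in\mathcal K$ an input $u_x:[0,\Delta]\to\mathcal U$, which is applied until the next sample.

**Theorem 5 (Time-invariant laws).** *Let $r\ge2$, $\Delta\le\delta_1$ and $4C_1(\varepsilon+\Delta^{r-1})<\bar w\le1$. Let $\mathcal K$ be nonempty, compact and convex, and let $x\mapsto u_x$ be continuous from $\mathcal K$ to $L^1$. Under the constant disturbance $\bar wp$, either some state of $\mathcal K$ is outside $\mathcal K$ after one period, or some closed-loop trajectory from $\mathcal K$ never enters $\Phi$.*

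*Proof.* If the first alternative fails, the one-period map is a continuous map of $\mathcal K$ into itself. Brouwer's theorem gives a $\Delta$-periodic trajectory. If this trajectory met $\Phi$, then by (10) the function $\phi$ would increase strictly during the following period. This contradicts periodicity. $\square$

It remains to close the gap between Theorems 1 and 3 when $q>r$. Assumption 2(ii) asks for a ball of controllable states centered at the destination. A larger ball may be available if we are free to choose its center. The next lemma is a quantitative form of Krener's accessibility theorem [15] and is proved in Appendix B.

**Lemma 4.** *There are $c_2,\delta_2>0$ with the following property. For $\|y\|\le\delta_2$ and $0<s\le\delta_2$, there is a point $Y(y,s)\in\mathcal B(y,Ms)$ such that every state in $\mathcal B(Y(y,s),c_2s^r)$ can be steered to $y$ in time at most $s$. The same statement holds for the reversed plant $-f$.*

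Applied to $-f$ and $y=0$, the lemma gives a ball of states reachable from the origin in time at most $s\le s_0$. For small $s$, some input steers the center of this ball to the origin in time $s_0$. The flow of that input is a homeomorphism, so it maps the ball onto a set containing some $\mathcal B(0,\delta_3)$.

Consequently, every state of $\mathcal X(\bar T)$ can be steered to every point of $\mathcal B(0,\delta_3)$, by way of $\Phi_f$ and the origin, in time at most $\bar T+3s_0$. Fix $S>0$ with $S\le s_0$ and $2MS\le\min\{\delta_2,\delta_3\}$.

**Algorithm 1 (Waypoint MPC).**

(i) Set $T_0=\bar T+3s_0$ and $T_k=2^{1-k}S$ for $k\ge1$. Let $N\ge1$ be the least index with $T_N\le\varepsilon^{1/r}$.

(ii) Compute offline $y_{N+1}=0$ and $y_k=Y(y_{k+1},T_k)$ for $k=N,\dots,1$.

(iii) For $k=0,\dots,N$, select an input that steers $x(t_k)$ to $y_{k+1}$ in time at most $T_k$, using any cost. Apply it to its end, and call that time $t_{k+1}$.

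**Theorem 6 (The limit is attained).** *There is $c>0$ such that, if $\bar w\le c\,\varepsilon^{1-1/r}$ and $x_0\in\mathcal X(\bar T)$, every step of Algorithm 1 is feasible and $x(t_{N+1})\in\Phi$. The algorithm solves $O(\log(1/\varepsilon))$ OCPs and takes time at most $\bar T+5s_0$.*

*Proof.* Backward induction gives $\|y_k\|\le2MT_k$ for $1\le k\le N$. So the waypoints are well defined, $\|y_1\|\le\delta_3$, and step $0$ is feasible.

If step $k$ is feasible, Gronwall's inequality gives
$$\|x(t_{k+1})-y_{k+1}\|\le e^{LT_0}\bar wT_k. \tag{11}$$
For $k<N$, we have $T_k\le(T_0/S)T_{k+1}$ and $T_{k+1}\ge\varepsilon^{1/r}/2$. The latter gives $\bar w\le c(2T_{k+1})^{r-1}$. For small $c$, the right-hand side of (11) is therefore at most $c_2T_{k+1}^r$, and step $k+1$ is feasible by Lemma 4.

For $k=N$, (11) gives $\|x(t_{N+1})\|\le c\,e^{LT_0}\varepsilon\le\varepsilon$. The count and the time bound follow from step (i). $\square$

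Together, Theorems 3 and 6 show that for $r\ge2$ the best margin over all causal controllers has order $\varepsilon^{1-1/r}$, whatever the value of $q$. Unlike the horizon rule, Algorithm 1 does not promise the deadline $T_0^*/\alpha$.

## 6 Examples

Both examples are written in their natural coordinates, which affects only constants.

### 6.1 A crane that never arrives

A natural response to infeasibility is to drop (3) and always use the shortest feasible horizon. This is minimum-time MPC. Time-optimal feedback is known to admit non-optimal Filippov solutions [17]. Here a constant disturbance of order $\Delta^2$ stops it entirely, far from the target.

Consider the linearized crane with velocity input,
$$\dot x_1=u,\qquad \dot z=iz+u+w,\qquad |u|\le1,$$
where $x_1$ is the trolley position and $z\in\mathbb C$ describes the sway. We have $q=r=3$. Take $\varepsilon_f=0$, and recompute the time-optimal input with a small period $\Delta$.

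Put $\psi(t)=\cos(t-\Delta/2)-\cos(\Delta/4)$, $u^\circ=\operatorname{sign}\psi$ and $T=2\pi+2\Delta$. Thus $u^\circ=1$ on $(\Delta/4,3\Delta/4)$ modulo $2\pi$, and $u^\circ=-1$ elsewhere. In time $T$, this input steers to the origin the state
$$x_1=-\int_0^Tu^\circ dt=2\pi,\qquad z_0=-\int_0^Te^{-it}u^\circ dt=-i\Delta^2+O(\Delta^3).$$

It is the unique time-optimal input. Indeed, take any input $u$ that does the same within time $T$, and extend it by zero. Since $\psi$ is a combination of $1$, $\cos t$ and $\sin t$, we have $\int_0^T\psi u=\int_0^T\psi u^\circ=\int_0^T|\psi|$. This forces $u=u^\circ$ almost everywhere.

Now apply the constant disturbance
$$w=-iz_0-\frac{\int_0^\Delta e^{-it}u^\circ dt}{\int_0^\Delta e^{-it}dt}=-iz_0+1-\frac1{\cos(\Delta/4)}=-\frac{33}{32}\Delta^2+O(\Delta^3).$$
Variation of constants gives $z(\Delta)=z_0$. Also $x_1(\Delta)=2\pi$, because $u^\circ$ has mean zero on $[0,\Delta]$. The controller therefore computes the same plan at every update, and the trolley stays within $\Delta/4$ of $2\pi$ forever.

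The order $\Delta^2$ is sharp. Whenever Problem 1 is feasible, the time-optimal input extended by zero is a plan. So Theorem 1 shows that the same controller reaches $\Phi$ from all of $\mathcal X(\bar T)$ if $\bar w\le c\min\{\Delta^2,\varepsilon^{2/3}\}$.

### 6.2 A plant with $q>r$

Consider
$$\dot x_1=u,\qquad\dot x_2=x_1+u^2+w,\qquad|u|\le1 .$$
The velocities $(u,u^2)$ at the origin span the plane, so $r=1$. Lemma 1 gives $q=3$.

Choose a constant $a$ with $|x_2|\le a\varepsilon$ on $\Phi$. The state $x_0=(0,2a\varepsilon)$ belongs to $\mathcal X(T_0)$ with $T_0=C\varepsilon^{1/3}$. For any input, put $J=\int_0^tu^2$. Then $|x_1|\le\sqrt{tJ}$ on $[0,t]$. For constant $w$, this gives
$$x_2(t)\ge2a\varepsilon+wt+J-t\sqrt{tJ}\ge2a\varepsilon+wt-t^3/4 .$$
If $w\ge T_0^2/(4\alpha^2)$, the state is outside $\Phi$ on $[0,T_0/\alpha]$. By (4), no run succeeds.

Thus every triggering rule has margin $O(\varepsilon^{2/3})$ under (3), and the exponent $q$ in Theorem 1 cannot be replaced by $r$. In contrast, Algorithm 1 tolerates a disturbance size independent of $\varepsilon$.

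## 7 Conclusions

For controllable linear and feedback linearizable plants with index $r\ge2$, we determined how the worst-case margin of the shrinking-horizon scheme depends on the target radius, the update period and the triggering threshold. Up to constants, the margin grows with the time between updates until it reaches $\varepsilon^{1-1/r}$, the limit for all causal controllers. Intermittent updating therefore provides robustness as well as savings. For general plants satisfying Assumptions 1 and 2, a moving terminal constraint attains the same order.

The results are asymptotic in the target radius. We have not optimized the constants, which in our lower bounds still decay exponentially with $\bar T$.

## Appendix A. Proof of Lemma 1

*The depth.* Each field $\partial f/\partial u_i(\cdot,0)$ is a $C^\infty$ limit of linear combinations of the $X_u$. Its $j$-fold bracket with $X_0$, evaluated at $0$, is the $i$th column of $(-A)^jB$. Hence $r\le\nu$. For a linear plant, the brackets of length $j$ span exactly the range of $A^{j-1}B$ at the origin, so $r=\nu$.

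*Linear plants.* The following estimate is classical; compare [16]. The states steered to $0$ in time $s$ with $\|u\|\le1$ form a compact convex set. Its support function at a unit vector $\zeta$ is $\int_0^s\|B^{\mathsf T}e^{-A^{\mathsf T}t}\zeta\|\,dt$. By Taylor expansion and the equivalence of norms on polynomials of degree less than $\nu$, this is at least
$$c\,s\max_{j<\nu}s^j\|\zeta^{\mathsf T}A^jB\|-Cs^{\nu+1}\ge c's^\nu$$
for small $s$. Since $0\in\operatorname{int}\mathcal U$, we may take $q=\nu$.

*Feedback linearizable plants.* Suppose that a local change of coordinates fixing $0$ and a feedback $u=a(x)+b(x)v$ make the plant linear, with $a(0)=0$ and $b$ invertible. The bracket spans depend only on the module over smooth functions generated by the fields, which the feedback preserves. Hence $r=\nu$. Small $v$ correspond to admissible $u$ near the origin, so $q=\nu$ as well.

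*General plants.* By the linear estimate, there are inputs $v_i$ with $\|v_i\|_\infty\le Cs^{-\nu}$ that steer the linearization from the $i$th unit vector to $0$ in time $s$. Put $d=c_0s^{2\nu-1}$ and $u_y=\sum_iy_iv_i$ for $\|y\|\le2d$. These inputs are admissible when $c_0$ is small.

Let $G(y)$ be the state that $u_y$ steers to $0$ in the nonlinear model. The map $G$ is continuous. The corresponding trajectory has norm at most $Cs\|u_y\|_\infty$, and the linearization error is quadratic. Hence, for small $c_0$,
$$\|G(y)-y\|\le Cs\|u_y\|_\infty^2\le C'c_0d\le d .$$
For $\|x\|\le d$, the map $y\mapsto x+y-G(y)$ therefore sends $\mathcal B(0,2d)$ into itself. A Brouwer fixed point satisfies $G(y)=x$. $\square$

## Appendix B. Proof of Lemma 4

Choose fields $Z_i=-X_{u_i}$, $i=1,\dots,l$, whose brackets of length at most $r$ span $\mathbb R^n$ at $0$. Let $\mathfrak n$ be the free nilpotent Lie algebra of step $r$ with generators $a_1,\dots,a_l$.

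*A switching pattern.* For a word $i_1\dots i_P$ and $\tau\in(0,\infty)^P$, put
$$b_j(\tau)=e^{\tau_1\operatorname{ad}a_{i_1}}\cdots e^{\tau_{j-1}\operatorname{ad}a_{i_{j-1}}}a_{i_j},\qquad j=1,\dots,P .$$
The span of all such elements, over all words and times, contains the generators. It is invariant under $e^{t\operatorname{ad}a_i}$ for $t>0$, and hence under $\operatorname{ad}a_i$. So it equals $\mathfrak n$.

Choose a word and $\tau^0$ for which $V=\operatorname{span}_jb_j(\tau^0)$ has maximal dimension. Let $g$ be the product of all $P$ exponentials. Appending any other word adds the images under $g$ of that word's elements, so maximality gives $g\mathfrak n\subseteq V$. Thus $V=\mathfrak n$. By continuity, the $b_j(\tau)$ span $\mathfrak n$ for all $\tau$ in a closed ball $\Theta\subset(0,\infty)^P$ centered at $\tau^0$.

*A lower bound on the Jacobian.* Write $e^{tZ}$ for the flow of $Z$, and define
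$$F(\tau)=e^{s\tau_PZ_{i_P}}\circ\cdots\circ e^{s\tau_1Z_{i_1}}(y),\qquad\tau\in\Theta .$$
Each $F(\tau)$ can be steered to $y$ in time $s\sum_j\tau_j$.

We have $\partial F/\partial\tau_j=sDR_j$. Here $D$ is the Jacobian of the composed flow at $y$, which is close to the identity. The vector $R_j$ is the pullback of $Z_{i_j}$ by the first $j-1$ flows, evaluated at $y$. Since $\frac d{dt}(e^{tZ})^*Z'=(e^{tZ})^*[Z,Z']$, Taylor's formula gives
$$R_j=\sum_{k=1}^rs^{k-1}\pi_k\big(b_j(\tau)\big)(y)+O(s^r),$$
uniformly in $\tau\in\Theta$ and small $y$. The map $\pi_k$ takes the component of bracket length $k$ and substitutes $Z_i$ for $a_i$.

For a unit vector $\zeta$, consider the linear functional $b\mapsto\sum_ks^{k-1}\zeta^{\mathsf T}\pi_k(b)(y)$ on $\mathfrak n$. Its norm is at least $cs^{r-1}$, because the brackets span $\mathbb R^n$ uniformly near $0$. The $b_j(\tau)$ span $\mathfrak n$ uniformly on $\Theta$, so $\max_j|\zeta^{\mathsf T}R_j|\ge c's^{r-1}$ for small $s$. Therefore $DF$ is onto throughout $\Theta$, and its Moore–Penrose inverse $DF^+$ has norm at most $Cs^{-r}$.

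*A ball in the image.* Let $\|e\|\le cs^r$ with $c$ small. The solution of $\dot\tau=DF^+(\tau)e$, $\tau(0)=\tau^0$, stays in $\Theta$ up to time $1$, and $F(\tau(1))=F(\tau^0)+e$. Hence $F(\Theta)$ contains $\mathcal B(F(\tau^0),cs^r)$.

Replace $s$ by $s/\max_\Theta\sum_j\tau_j$ and put $Y(y,s)=F(\tau^0)$. For small $\delta_2$ all these trajectories stay in the unit ball, so $\|Y(y,s)-y\|\le Ms$. The proof applies equally to $-f$, which has the same depth. $\square$
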